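\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill Q.E.D.\medskip}

\begin{document}
\title{Exact Inverse Frequent Itemset Mining\\ at the Counting Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic basket data set should reproduce the itemset supports of the real one. Doing so is {\bf NP}-hard in general, and practical generators settle for approximate supports. In this paper, we show when exact supports can be had efficiently. Let the supports of all itemsets of size at most $k$ over $t$ items be prescribed. We give a polynomial time algorithm that meets all of them exactly, provided that the number $n$ of transactions exceeds $t^{k-1}$ by a polylogarithmic factor and the supports are spectrally close to those of independent items. The exponent $k-1$ is the one that counting requires. We then treat arbitrary correlations. Every integer point of the slightly shrunken polytope of fractional solutions is the support vector of a database, and the database can be computed from a fractional solution. For intersection patterns ($k=2$) this holds from the optimal size $n=t\,\mathrm{polylog}\,t$ on, and for general $k$ from $n=t^{k-1/2}\,\mathrm{polylog}\,t$ on. We also discuss what exact supports disclose about a single transaction.
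\end{abstract}

\section{Introduction}
The owner of a basket data set may be willing to publish its itemset supports but not its transactions. Inverse frequent itemset mining asks for a synthetic database with the published supports. The problem is {\bf NP}-hard \cite{calders,taneli}. It is hard even for itemsets of size at most two, where it is Chv\'atal's intersection pattern problem \cite{chvatal}.

There are two difficulties. One is to find a \emph{fractional} solution, that is, a probability distribution on transactions with the right frequencies. The other is to turn it into exactly $n$ transactions with exactly the right supports. Wang and Wu \cite{ww} avoid the second difficulty by allowing an additive error of the order of the number of constraints. They show that the problem remains {\bf NP}-complete, and they suggest that average-case hardness of the underlying integer programs could protect the data. This leaves two basic questions open. When does a fractional solution imply an exact one? Is the exact problem hard for typical data?

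We first fix the terminology. The items are $[t]=\{1,\ldots,t\}$, a transaction is a subset of $[t]$, and a database ${\cal D}$ is a list of transactions, with repetitions allowed. The support of an itemset $I$ is the number of transactions that contain $I$. Fix $k\ge2$. A \emph{support vector of size $n$} is an integer vector $s=(s_I)_{|I|\le k}$ with $s_\emptyset=n$. Let $m=\Theta(t^k)$ be the number of nonempty itemsets of size at most $k$.

\vskip 10pt
\noindent $k$-SUPPSAT

\noindent{\it Instance}: A support vector $s$ of size $n$.

\noindent{\it Question}: Is $s$ \emph{realizable}? That is, does some database ${\cal D}$ have $support(I,{\cal D})=s_I$ for all $|I|\le k$? If so, find one.
\vskip 10pt

Fix also $\sigma\in(0,1/2]$. Let $\pi$ be a distribution on transactions with independent items, of rational frequencies $p_1,\ldots,p_t\in[\sigma,1-\sigma]$. For a distribution $\mu$, write $\mu[I]$ for the probability that a transaction contains $I$. With $\widetilde\Omega$ hiding a sufficiently large power of $\log n$, our results are as follows.

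\begin{enumerate}
\item Let $n=\widetilde\Omega(t^{k-1})$. Every support vector within distance $n/\mathrm{polylog}\,n$ of $n\pi[\cdot]$, in a spectral norm, is realizable, and a database is found in time polynomial in $n$ (Theorem \ref{main}). In particular, the exact problem is easy on average for independent or weakly dependent items (Corollary \ref{average}).
\item Let $\mu$ be \emph{any} distribution and let $\delta>0$ be a constant. Every rounding of $n((1-\delta)\mu[\cdot]+\delta\pi[\cdot])$ to integers is realizable, in polynomial time given $\mu$, once $n=\widetilde\Omega(t^{k-1/2})$. The size $\widetilde\Omega(t^{k-1})$ suffices if $k=2$, or if $\mu$ has frequencies $p_i$ and a covariance matrix of bounded norm (Theorem \ref{transfer}).
\item For $n<m/t=\Theta(t^{k-1})$, the last statement fails for every $\mu$ (Lemma \ref{count}).
\end{enumerate}

Thus the algorithm solves $m$ equations exactly with only about $m/t$ transactions. Up to logarithmic factors, it uses one bit of the database for each equation. The closest earlier result \cite{klp} is not algorithmic, concerns supports near the uniform average, and needs more than $m^6$ transactions.

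Section \ref{size} gives the lower bound and defines the norm. Section \ref{gen} describes and analyzes the algorithm. Section \ref{frac} applies it to random data and to fractional solutions. Section \ref{priv} discusses privacy, Section \ref{rel} reviews related work, and Section \ref{concl} concludes.

\section{Size of the database}\label{size}
Throughout, $d=k-1$, $L=\log n$, and $n\ge t$ is large. The letters $c$ and $C$ denote small and large positive constants that depend only on $k$ and $\sigma$ and may change from line to line. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-\beta}$. Here the constant $\beta$ can be made as large as we wish by changing $c$ and $C$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm.

\begin{lemma}\label{count}
Let $x$ be any real vector. Among the $2^m$ support vectors of size $n$ with $s_I\in\{\lfloor x_I\rfloor,\lfloor x_I\rfloor+1\}$ for all nonempty $I$, at most a fraction $2^{nt-m}$ is realizable.
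\end{lemma}
\pf There are $2^{nt}$ databases of size $n$. \qed

For a transaction $T$, put $y_i(T)={\bf 1}[i\in T]-p_i$ and $y_I=\prod_{i\in I}y_i$. The \emph{centered supports} of a support vector $s$ are
$$\hat s_I=\sum_{J\subseteq I}s_J\prod_{i\in I\setminus J}(-p_i)\qquad(1\le|I|\le k).$$
For the supports of a database ${\cal D}$, this is $y_I({\cal D})=\sum_{T\in{\cal D}}y_I(T)$. A real vector is \emph{$n$-integral} if it equals $\hat s$ for a support vector $s$ of size $n$. We will use the following triangularity:
\begin{equation}\label{tri}
\hat s_I-s_I\mbox{ depends only on the }s_J\mbox{ with }J\subsetneq I.
\end{equation}

Let $e$ be a real vector indexed by the nonempty itemsets of size at most $k$. Let $e^{(a)}$ be the symmetric tensor of order $a$ that has the entry $e_I$ at every ordering of an $a$-set $I$, and $0$ wherever an index is repeated. A tensor $\Theta$ of order at least $2$ can be read as a matrix by splitting its indices into two nonempty groups. Let $\|\Theta\|_\spn$ be the largest operator norm of these matrices. Define
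$$\|e\|_*=\max\{|e^{(1)}|,\ldots,|e^{(d)}|,\ \|e^{(k)}\|_\spn\}.$$
Note that $\|e\|_*\le C|e|$. In particular, changing each $s_I$ by at most $1$ changes $\hat s$ by at most $Ct^{k/2}$ in this norm.

We use the matrix Bernstein inequality \cite{tropp} in the following form. Let $Z_u$ be independent mean zero matrices of dimensions at most $n^C$ and norm at most $R$. If $\sum\E Z_uZ_u^\top$ and $\sum\E Z_u^\top Z_u$ have norm at most $V$, then $\|\sum Z_u\|\le C(\sqrt{VL}+RL)$ w.h.p.

\begin{lemma}\label{sample}
Let $X$ be a random vector in $[-R,R]^t$ with $\|\E XX^\top\|\le\lambda$, where $R,\lambda\ge1$. Let $e_I$ be the sum of $N\le n$ independent copies of $X_I-\E X_I$, where $X_I=\prod_{i\in I}X_i$. Then w.h.p.
$$\|e\|_*\le CR^k\bigl(\sqrt{\lambda Nt^dL}+t^{k/2}L\bigr).$$
\end{lemma}
\pf For orders at most $d$, apply Bernstein's inequality to column vectors. For order $k$, read $X^{\otimes k}$ as $X^{\otimes a}(X^{\otimes(k-a)})^\top$ with $0<a<k$. By Cauchy--Schwarz in all indices but one,
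$$\E\langle f,X^{\otimes a}\rangle^2\le\lambda(R^2t)^{a-1}|f|^2.$$
So both variances are at most $N\lambda(R^2t)^d$, and Bernstein's inequality applies again.

It remains to delete the entries with a repeated index. To keep just the entries where two given indices agree, apply one random diagonal sign matrix to both indices and average. This does not increase $\|\cdot\|_\spn$, so deleting these entries at most doubles it. Do this for each pair of indices. \qed

\section{Generating exact transaction databases}\label{gen}
The algorithm has three steps. Step 1 is a subroutine that hits a \emph{random} target exactly, provided that the target is a martingale in the order of the items. Step 2 solves the given instance with fractional transactions. Step 3 rounds these transactions and uses the subroutine to cancel the rounding error.

\subsection*{Probabilistic tools}
For a bounded random vector $v$, write $v\dom A$ if $\E F(v)\le\E F(Ag)$ for all convex $F$, where $g$ is a standard Gaussian vector. The following facts also hold conditionally.

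\begin{description}
\item[(D1)] If $v\dom A$, then $Mv\dom\|M\|A$ for every matrix $M$. (Add an independent Gaussian to $Mg$ and use Jensen's inequality.) Each coordinate of $v$ is at most $CA\sqrt L$ in absolute value w.h.p.
\item[(D2)] If $v\dom A$, and $v'\dom A$ given a past that determines $v$, then $(v,v')\dom A$. By (D1), a sum of successive terms with conditional bounds $A_i$ is $\dom(\sum A_i^2)^{1/2}$. By convexity, a sum of arbitrarily dependent terms is $\dom\sum A_i$.
\item[(D3)] A mean zero vector of bounded dimension with bounded entries is $\dom C$. (Compare each entry with a random sign, and the sign with a Gaussian.)
\item[(D4)] If $z$ is a uniformly random sign vector with a prescribed sum, then $z-\E z\dom C$. Indeed, $z-\E z=\E[z-z'\mid z]$ for an independent copy $z'$. Match the entries $2$ of $z-z'$ with its entries $-2$ at random. Given the unordered pairs, their orientations are independent fair signs.
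\item[(D5)] Let $v_i\dom A$ given the past. Let $H_{i,u}$ be symmetric matrices of order at most $n^C$ that are determined by that past. Put $S_i=\sum_{j\le i}\sum_uv_j(u)H_{j,u}$ and $V_i=\sum_{j\le i}\sum_uH_{j,u}^2$, and fix $V>0$. Then w.h.p.\ $\|S_i\|\le CA\sqrt{VL}$ for all $i$ with $\|V_i\|\le V$.
\end{description}
To see (D5), recall that $\tr\exp$ is convex, and that $\E\,\tr\exp(M+gH)\le\tr\exp(M+H^2/2)$ for a scalar Gaussian $g$ \cite{tropp}. Hence $\tr\exp(\theta S_i-\theta^2A^2V_i/2)$ is a supermartingale for every real $\theta$, and the maximal inequality gives the bound.

The next lemma says that an array built item by item behaves spectrally like an independent one. Each item $i$ receives, in each column $u$, a symbol $\omega_i(u)$ from an alphabet $\Omega$ of bounded size. The construction may fail. Let the stopping time $\tau$ be the first item at which it does, with $\tau=t+1$ if it never does. Let $\pi_i$ be reference laws on $\Omega$. Call the array \emph{$A$-regular} if there are adapted vectors $v_i$, with $v_i\dom A$ given the past, such that
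$$v_i(u,\alpha)={\bf 1}[\omega_i(u)=\alpha]-\pi_i(\alpha)\qquad\mbox{whenever }i<\tau.$$

\begin{lemma}\label{cond}
Let the array be $A$-regular, and let ${\cal J}$ be a family of itemsets of size at most $d$. For $J\in{\cal J}$, let $\varphi_{J,u}$ be a function of $(\omega_i(u))_{i\in J}$ that has mean zero in each argument under $\pi_i$. Suppose that $|\varphi_{J,u}|\le W_{J,u}$, where
$$\sum_uW_{J,u}^2\le1\mbox{ for all }J,\qquad\sum_JW_{J,u}^2\le\eta\mbox{ for all }u.$$
Let $\Phi_i$ be the matrix $(\varphi_{J,u})$ with rows $J\subseteq[i]$. Let $\Delta_i$ be the diagonal matrix with entries $\sum_u\E\varphi_{J,u}^2$, computed for independent symbols with the reference laws. If $A\sqrt{\eta L^3}\le c$, then w.h.p.
$$\|\Phi_i\Phi_i^\top-\Delta_i\|\le CA\sqrt{\eta L^3}\qquad\mbox{for all }i<\tau.$$
\end{lemma}
\pf We use induction on the largest size of a set in ${\cal J}$. For size $0$ the difference vanishes. Pad all matrices with zero rows, and let $\phi_{i,u}$ be column $u$ of $\Phi_i$.

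Let $\Psi_{i,\alpha}$, with columns $\psi_{i,u,\alpha}$, consist of the rows with $\max J=i$, with $\omega_i$ frozen to $\alpha$. These rows are functions of the smaller sets $J\setminus\{i\}\subseteq[i-1]$. So w.h.p.\ the induction hypothesis holds for all $\Psi_{i,\alpha}$ with $i\le\tau$. In particular, $\|\Psi_{i,\alpha}\|^2\le2$.

Abbreviate $\psi=\psi_{i,u,\alpha}$ and $\phi=\phi_{i-1,u}$. Put $H_{i,u,\alpha}=\psi\phi^\top+\phi\psi^\top+\psi\psi^\top$ for $i\le\tau$, and put it equal to $0$ afterwards. Since $\sum_\alpha\pi_i(\alpha)\psi_{i,u,\alpha}=0$, we have for $i<\tau$
$$\Phi_i\Phi_i^\top-\Phi_{i-1}\Phi_{i-1}^\top=\sum_\alpha\pi_i(\alpha)\Psi_{i,\alpha}\Psi_{i,\alpha}^\top+\sum_{u,\alpha}v_i(u,\alpha)H_{i,u,\alpha}.$$
The first terms occupy disjoint diagonal blocks for different $i$. By the induction hypothesis, together with $\Phi_0\Phi_0^\top$ they add up to $\Delta_i$ within the claimed error. The second terms add up to a martingale $S_i$ as in (D5).

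The vectors $\psi$ and $\phi$ are orthogonal, so
$$H_{i,u,\alpha}^2\preceq2\eta\,\psi\psi^\top+2|\psi|^2\phi\phi^\top.$$
The first parts sum to a block diagonal matrix of norm at most $C\eta$. For the second parts, take a unit vector $f$. Since $\sum_{j,\alpha}|\psi_{j,u,\alpha}|^2\le C\eta$, their quadratic form up to item $i$ is at most
$$C\eta\sum_u\max_{j<i}\langle f,\phi_{j,u}\rangle^2.$$
For a dyadic interval $Q$, let $f_Q$ be the restriction of $f$ to the rows with $\max J\in Q$, where $\max\emptyset=0$. Each prefix is a union of at most $CL$ dyadic intervals. So the maximum is at most $CL\sum_Q\langle f_Q,\phi_{i-1,u}\rangle^2$. Also $\sum_Q|f_Q|^2\le CL$. Therefore
$$\|V_i\|\le C\eta\,(1+L^2\|\Phi_{i-1}\|^2).$$
Now apply (D5) with $V=C\eta L^2$ and argue by induction on $i$. The claim for $i-1$ gives $\|\Phi_{i-1}\|^2\le2$, hence $\|V_i\|\le V$, hence the claim for $i$. \qed

\subsection*{Step 1: hitting a random target}
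The \emph{$j$th row} of a vector $e$ is $e_j=(e_{J\cup\{j\}})$, where $J\subseteq[j-1]$ and $|J|\le d$. Below, $J$ always has size at most $d$.

\begin{lemma}\label{core}
Let $n\ge Ct^dL^7$. There is a randomized polynomial time algorithm with the following property. Let its input $e$ be a random vector whose rows are adapted to a filtration, with $e_j\dom L\sqrt n$ given the past. Then w.h.p.\ either $e$ is not $n$-integral, or the algorithm outputs a database ${\cal D}$ of size $n$ with $y({\cal D})=e$.
\end{lemma}
\pf The algorithm decides, for $j=1,\ldots,t$, which transactions contain $j$. Once the earlier items are placed, row $j$ is a linear system in these decisions. We solve it in stages. Each stage cancels the current error in expectation and leaves a new error that is smaller or affects fewer itemsets.

\medskip\noindent{\it Bundles.}
Under the reference law $\pi_i$, a symbol of item $i$ has three independent parts:
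\begin{itemize}
\item a state \emph{in}, \emph{out} or \emph{free}, with probabilities $p_i-\sigma/2$, $1-p_i-\sigma/2$ and $\sigma$;
\item a uniform color in $[d]$;
\item a uniform sign.
\end{itemize}
A \emph{type} is a tuple $(B;Q_1,\ldots,Q_a)$ with $0\le a\le d$. Here $B$ is an interval of items, and the $Q_h$ are sets of items that precede $B$. A \emph{bundle} $u$ of this type consists of $2^a$ transactions $T_\varepsilon$, $\varepsilon\in\{\pm1\}^a$, determined by one symbol for each item. Put
$$\chi_i(\varepsilon)=\begin{cases}\varepsilon_1\cdots\varepsilon_a&\mbox{if }i\in B,\\ \varepsilon_h&\mbox{if $i$ has color $h\le a$ and }i\in Q_h,\\ 1&\mbox{otherwise.}\end{cases}$$
Then $T_\varepsilon$ contains $i$ if $i$ is in, or if $i$ is free and its sign equals $\chi_i(\varepsilon)$. Each $y_i(T_\varepsilon)$ has mean zero under $\pi_i$.

If $j\in B$ is free with sign $z$, then $y_j(T_\varepsilon)=\frac12-p_j+\frac z2\varepsilon_1\cdots\varepsilon_a$. So for $J\subseteq[j-1]$, the sign contributes $z\varphi_{J,u}$ to the centered support of $J\cup\{j\}$, where
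$$\varphi_{J,u}=\frac12\sum_\varepsilon\varepsilon_1\cdots\varepsilon_a\,y_J(T_\varepsilon).$$
Say that $J$ \emph{fits} $u$ if $J$ meets $B$, or if $J$ contains distinct items $i_1\in Q_1,\ldots,i_a\in Q_a$. We note two facts.
\begin{description}
\item[(B1)] $\varphi_{J,u}$ has mean zero in each symbol, and it vanishes unless $J$ fits $u$. If $J$ fits, then $\E\varphi_{J,u}^2\ge c$. For this, let the witnessing items be free, with $i_h$ of color $h$, and let the other items of $J$ be out.
\item[(B2)] If the $Q_h$ are singletons, $J\cap B=\emptyset$ and $|J|=a$, then $\varphi_{J,u}\in\{0,\pm\frac12\}$. It is nonzero only if $J=\bigcup_hQ_h$.
\end{description}

\noindent{\it Groups.}
Let $\bar t$ be the power of two with $t\le\bar t<2t$. We use the tree of dyadic intervals of $[\bar t]$ and ignore items beyond $t$. Put $N_B=K|B|\bar t^{\,d-1}$, where $K=\lfloor cn/(t^dL^2)\rfloor\ge CL^5$. Each interval $B$ has an ordered list of \emph{groups}, each of $N_B$ bundles. A group is either \emph{steering} or \emph{closing}.
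\begin{itemize}
\item The root has one closing group, of type $(B;\,)$ with $a=0$.
\item A left child has one steering group, of type $(B;\emptyset)$ with $a=1$.
\item Let $B$ be a right child with sibling $B'$. For $a=1,\ldots,d$ in turn, it has steering groups of widths $w=\bar t,\bar t/2,\ldots,1$, followed by a closing group of width $1$.

In a group of width $w$, the set $Q_1$ ranges over the dyadic subintervals of $B'$ of length $\min(w,|B|)$. Each of $Q_2,\ldots,Q_a$ ranges over the dyadic intervals of length $w$, restricted to the items that precede $B$. This gives
$$\zeta=\frac{|B|}{\min(w,|B|)}\Bigl(\frac{\bar t}{w}\Bigr)^{a-1}$$
choices, and each is used for $N_B/\zeta$ bundles.
\end{itemize}
The groups contain at most $CKt^dL^2\le n/2$ transactions. We call the remaining transactions \emph{plain}.

Each group has \emph{rows} $J$ with \emph{weights} $\nu_J$. The \emph{near} rows are those with $\max J\in B$, and have weight $N_B$. For a right child, the \emph{far} rows are those with $\max J\in B'$ and $|J|\ge a$, and have weight $N_B/\zeta$. For the root, $\emptyset$ is the only far row, and has weight $N_B$. A closing group will \emph{close} its far rows of size $a$.

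For $j\in B$, a set $J\subseteq[j-1]$ that is not a row fits no bundle of the group. A row fits between $\nu_J$ and $C\nu_J$ bundles. A bundle is fitted by at most $C|B|t^{d-1}$ near rows and at most $C|B|t^{d-1}/\zeta$ far rows. Hence, up to a constant factor, the \emph{scaled} matrix $(\varphi_{J,u}/\sqrt{\nu_J})$ meets the hypotheses of Lemma \ref{cond} with $\eta=C/K$. Its diagonal matrix $\Delta$ has entries in $[c,C]$.

\medskip\noindent{\it The algorithm.}
Item $j$ is placed as follows. Let $Y$ and $Y_0$ be the matrices $(y_J(T))_{J\subseteq[j-1]}$ over the bundled and the plain transactions, respectively. The \emph{error} $r$ is $e_j$ minus the contribution of everything chosen so far.
\begin{enumerate}
\item Draw the symbol of $j$ in every bundle from $\pi_j$. If $j\in B$ and $j$ is free, leave the sign \emph{pending}. A pending sign counts as $0$.
\item Compute the \emph{biases} $b=Y_0^\top(Y_0Y_0^\top)^{-1}r$. Put $j$ into each plain $T$ independently with probability $p_j+b_T$. Writing $y_j(T)=b_T+\xi_T$, the new error is $-Y_0\xi$.
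\item Go through the groups of the intervals that contain $j$, from the root down. Let $\Phi$ be the matrix $(\varphi_{J,u})$, restricted to the rows $J\subseteq[j-1]$ of the group and to its bundles with a pending sign.
\begin{itemize}
\item In a steering group, compute $b=\Phi^\top(\Phi\Phi^\top)^{-1}r$. Draw independent signs $z=b+\xi$ with means $b$. The new error is $-\Phi\xi$.
\item In a closing group, each row $J$ to be closed has, by (B2), its own set of $\nu'_J$ pending bundles with $\varphi_{J,u}=\pm\frac12$. Choose their signs uniformly subject to $\sum_uz_u\varphi_{J,u}=r_J$. Choose the other pending signs uniformly. Again write $z=b+\xi$ with $b$ the mean. Thus $b_u=4r_J\varphi_{J,u}/\nu'_J$ on the bundles of $J$, and $b_u=0$ elsewhere.
\end{itemize}
\end{enumerate}

\noindent{\it Correctness.}
A group changes the error only on its own rows. When it is reached, the error vanishes outside those rows. Indeed, after the groups of an interval, the error is confined to its near rows. These are exactly the rows of the first group of the child that contains $j$. The leaf $\{j\}$ has no near row inside $[j-1]$, so the final error is $0$.

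Suppose that $e$ is $n$-integral and that $J$ is about to be closed. Every proper subset of $J\cup\{j\}$ already has its final, correct centered support. By (\ref{tri}), $r_J-\sum_uz_u\varphi_{J,u}$ is then an integer for every choice of signs. So the closing equation is solvable whenever $|r_J|\le\nu'_J/2$, that is, whenever the biases are at most $1$ in absolute value.

\medskip\noindent{\it Failure.}
For suitable constants $c_1$ and $C_1$, say that item $j$ \emph{fails} in the following cases.
\begin{description}
\item[(F1)] $\|Y\|>C_1\sqrt n$, or the Gram matrix of $Y_0/\sqrt n$ or of the scaled matrix of a group (on the rows inside $[j-1]$) has an eigenvalue outside $[c_1,C_1]$.
\item[(F2)] The Gram matrix of a scaled $\Phi$ has an eigenvalue below $\sigma c_1/2$.
\item[(F3)] A bias exceeds $\sigma/2$ in absolute value, or a closing equation has no solution.
\end{description}
The algorithm stops at the first failure. For the analysis, we complete the failed item formally. Under (F1), which is determined by the past, put $v_j=0$. Under (F2), carry out part 2 and leave the pending signs at $0$. Under (F3), put $\xi=0$ in the affected stage and continue with the real values $b$. The indicator of a symbol is an affine function of its pending sign, so $v_j$ is defined in all cases. For plain transactions the symbol is just membership. Put $v_j=0$ after the first failure.

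We claim that both arrays, bundled and plain, are $CL$-regular. Assume that (F1) does not occur. By (D2) and (D3), the centered indicators drawn in part 1 are $\dom C$. The error after part 1 is therefore $\dom CL\sqrt n$, and the biases of part 2 are $\dom CL$. Each noise vector $\xi$ is $\dom C$ given all that precedes it, by (D2)--(D4). This settles the plain array.

Now condition on $e_j$ and on part 1, and assume that (F2) does not occur. All the matrices $\Phi$ are then fixed. Measure the error in the scaled coordinates $r_J/\sqrt{\nu_J}$ of the current group. We have the following bounds.
\begin{itemize}
\item In each group, the linear map from the error to the biases has norm at most $C$. For closing groups this holds because the diagonal of the Gram matrix gives $\nu'_J\ge c\nu_J$.
\item The linear map from the signs to the error has norm at most $C$.
\item From one group to the next, the weight of a surviving row drops by at most a constant factor.
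\item The error entering the root group is the image of the noise of part 2 under a map of norm at most $C\sqrt{n/N_{[\bar t]}}\le CL$.
\end{itemize}
A steering group erases all earlier error, and no two closing groups are consecutive. So each noise vector influences the signs of at most three groups. It follows that the vector of all pending signs is a sum $\sum_l\Lambda_l\xi_l$ over at most $CL^2$ stages, with fixed matrices $\Lambda_l$. Here $\|\Lambda_l\|\le CL$ for the noise of part 2, and $\|\Lambda_l\|\le C$ otherwise. By (D2) this sum is $\dom CL$, and the claim follows.

Since $K\ge CL^5$, Lemma \ref{cond} applies with $A=CL$ and $\eta=C/K$. We apply it to each group, to $Y_0/\sqrt n$, and to $Y/\sqrt n$. For the last one, treat the at most $2^d$ positions within a bundle separately. At $i=\tau-1$, the lemma shows that w.h.p.\ the first failure is not of type (F1).

If (F1) does not occur, each bundle of a relevant group is pending independently with probability $\sigma$. By (D5), the scaled Gram matrix of $\Phi$ is w.h.p.\ within $C\sqrt{L/K}$ of $\sigma$ times the unrestricted one. This excludes (F2).

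Finally, every scaled error is $\dom CL$, every scaled column has norm at most $C/\sqrt K$, and $\nu_J\ge K$. So each single bias, in part 2 as well as in part 3, is $\dom CL/\sqrt K$. By (D1), all biases are at most $\sigma/2$ w.h.p. For $n$-integral $e$ this excludes (F3). \qed

\subsection*{Step 2: fractional transactions}
A \emph{fractional transaction} is a vector $x\in\prod_i[-p_i,1-p_i]$. It contributes $x_I=\prod_{i\in I}x_i$ to the centered support of $I$. We first construct a distribution with prescribed moments.

\begin{lemma}\label{witness}
There is a constant $c_0>0$ such that for every $f$ with $\|f\|_*\le c_0$, there is a random vector $X\in\mathbb{R}^t$ with the following properties. Its coordinates are polynomials of degree at most $d$ in independent Gaussians. Moreover, $\E X_I=f_I$ for $1\le|I|\le k$, and
\begin{equation}\label{gram}
\E\Bigl(\sum_{|J|\le d}h_JX_J\Bigr)^2\le C|h|^2\qquad\mbox{for all }h.
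\end{equation}
\end{lemma}
\pf Let $\kappa_1,\ldots,\kappa_k$ be the formal cumulants of the moment tensors $f^{(1)},\ldots,f^{(k)}$. Thus $\kappa_q$ is $f^{(q)}$ plus a bounded combination of tensor products of lower order $f^{(a)}$. It follows that $|\kappa_q|\le Cc_0$ for $q\le d$, and $\|\kappa_k\|_\spn\le Cc_0$.

For symmetric tensors $\Theta_2,\ldots,\Theta_k$, where $\Theta_a$ has order $a$, consider
$$X=\kappa_1+\sum_{a=2}^k\Bigl(g_{a,1}+\cdots+g_{a,a-1}+\Theta_a(g_{a,1},\ldots,g_{a,a-1},\,\cdot\,)\Bigr).$$
The $g_{a,h}$ are independent standard Gaussian vectors in $\mathbb{R}^t$. By Wick's formula \cite{janson}, the cumulant of $X$ of order $q\ge2$ is a sum over the connected pairings of the Gaussian factors in $q$ summands. There are three kinds of pairings.
\begin{itemize}
\item Pairings with no tensor give $\binom k2\mathrm{Id}$ for $q=2$, and nothing for $q>2$.
\item Pairings with one tensor give $q!\,\Theta_q$ for $q\le k$, and nothing for $q>k$.
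\item The others give a symmetric tensor $P_q(\Theta)$. It is a bounded sum of connected networks of at least two tensors. A network has no loops, and each of its tensors has at least one uncontracted index.
\end{itemize}

We claim that the $\spn$-norm of such a network is at most the product of the $\spn$-norms of its tensors. Split the uncontracted indices into inputs and outputs, with both groups nonempty. Let ${\cal A}$ be the set of tensors that carry an input, and ${\cal Z}$ the set of those that carry an output. List first ${\cal A}\setminus{\cal Z}$, by decreasing distance from ${\cal Z}$ in the network. Then list ${\cal A}\cap{\cal Z}$. Then list ${\cal Z}\setminus{\cal A}$, by increasing distance from ${\cal A}$. Every tensor now has an input or an earlier neighbor, and it has an output or a later neighbor. So the network is a composition of linear maps, each of which is one of the tensors, read as a matrix, tensored with an identity. This proves the claim.

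Networks are multilinear in their tensors. Hence, on the ball $\max_a\|\Theta_a\|_\spn\le Cc_0$, the map
$$\Theta_q\mapsto(\kappa_q-P_q(\Theta))/q!\qquad(2\le q\le k)$$
is a contraction of the ball into itself, if $c_0$ is small. At its fixed point, the cumulants of $X$ up to order $k$ are the $\kappa_q$, except that $\binom k2\mathrm{Id}$ is added in order $2$. This addition is invisible at distinct indices. So $\E X_I=f_I$.

For (\ref{gram}), expand the matrix $(\E X_JX_{J'})$ in cumulants, indexing it by tuples of distinct items. Each of the boundedly many terms is a submatrix of a Kronecker product of cumulants of order at most $2d$. A factor that has indices on both sides has norm at most $C$, by the claim. A factor that lies on one side has order $q\le d$ and is evaluated at distinct items. It can thus be replaced by $\kappa_q$, and $|\kappa_q|\le Cc_0$. \qed

\begin{lemma}\label{fractional}
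Let $n\ge t^dL^C$ and $\|e\|_*\le n/L^C$. One can draw at most $n/2$ fractional transactions $x^u\in[-\sigma/2,\sigma/2]^t$ such that w.h.p.\ the vector $\rho_I=e_I-\sum_ux^u_I$ has $|\rho|\le n^{-\beta}$. They are drawn in $O(L)$ batches. Given the earlier batches, the members of a batch are independent and satisfy (\ref{gram}).
\end{lemma}
\pf Use $\lceil CL\rceil$ batches of $N=\lfloor cn/L\rfloor$ members each. Say that the residual $e$ has \emph{scale} $\theta$ if the vector $f_I=e_I/(N\theta^{|I|})$ has $\|f\|_*\le c_0$. Initially it has scale $\theta=\sigma/(2L^k)$.

Take $X$ from Lemma \ref{witness}, and replace it by $0$ if some coordinate exceeds $L^k$ in absolute value. The coordinates are Gaussian polynomials of degree at most $d$ with bounded second moment. By hypercontractivity \cite{janson}, the replacement has probability $n^{-\omega(1)}$ and changes each $\E X_I$ by $n^{-\omega(1)}$. It preserves (\ref{gram}), and so does multiplication by $\theta\le1$.

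The batch consists of $N$ independent copies of $\theta X$. By (\ref{gram}), $\|\E XX^\top\|\le C$. By Lemma \ref{sample}, the empirical moments of $X$ are w.h.p.\ within
$$CL^{k^2+1}\sqrt{t^d/N}\le2^{-k}c_0$$
of $f$ in the norm $\|\cdot\|_*$. So the new residual has scale $\theta/2$. After all the batches it is at most $n^{-\beta}$. \qed

\subsection*{Step 3: rounding}
\begin{theorem}\label{main}
Let $n\ge t^{k-1}L^C$. Every support vector $s$ of size $n$ with $\|\hat s\|_*\le n/L^C$ is realizable. Given $s$ and $p$, a randomized algorithm finds a database with these supports w.h.p., in time polynomial in $n$ and the input length.
\end{theorem}
\pf Apply Lemma \ref{fractional} to $\hat s$. Turn each $x^u$ into a transaction that contains each $j$ independently with probability $p_j+x^u_j$. Call the resulting database ${\cal D}_0$, and write its centered entries as $y^u_j=x^u_j+\xi_j(u)$. By telescoping,
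$$y({\cal D}_0)=\hat s-\rho+Z,\qquad Z_I=\sum_{j\in I}(\Psi_j\xi_j)_{I\setminus\{j\}}.$$
Here, for $j\notin J$, the entry $(J,u)$ of $\Psi_j$ is $\prod_{i\in J,\,i<j}y^u_i\prod_{i\in J,\,i>j}x^u_i$.

We first bound $\Psi_j$. Expand a combination $\sum_Jh_J\Psi_j(J,u)$ in the monomials of the $\xi_i(u)$. These monomials are orthogonal given $x^u$, and (\ref{gram}) applies to each coefficient. So the combination has second moment at most $C|h|^2$, given the earlier batches. The columns of $\Psi_j$ have squared norm at most $Ct^d$. Bernstein's inequality in each batch gives $\|\Psi_j\|\le C\sqrt n$ w.h.p. In the analysis we replace $\Psi_j$ by $0$ when this bound fails. Then $\Psi_j\xi_j\dom C\sqrt n$, given the fractional transactions and $\xi_1,\ldots,\xi_{j-1}$.

The term $\Psi_j\xi_j$ also affects itemsets whose last item is not $j$. We therefore use several orders of the items. Choose $R=\lceil CL\rceil$ random sets $U_1,\ldots,U_R\subseteq[t]$. W.h.p., each pair $(j,J)$ with $j\notin J$ has an index $l$ with $j\in U_l$ and $J\cap U_l=\emptyset$. Assign the term $(\Psi_j\xi_j)_J$ to one such $l$. This splits $Z$ as $Z^1+\cdots+Z^R$. The \emph{$l$th order} lists first the complement of $U_l$ and then $U_l$, each increasingly. In this order, the rows of $Z^l$ are $\dom C\sqrt n$ given the past, where the past of $j\in U_l$ includes all $\xi_i$ with $i<j$.

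Split the $n-|{\cal D}_0|$ remaining transactions into nearly equal parts $n_1,\ldots,n_{R+1}$. Each part is at least $cn/L$. For $l\le R$, round $-Z^l$ to an $n_l$-integral vector $-Z^l+\gamma^l$ as follows. Go through the itemsets by increasing size. By (\ref{tri}), the admissible values at $I$ form a translate of $\mathbb{Z}$ that is determined by the proper subsets of $I$. Using a fresh coin, choose $\gamma^l_I\in(-1,1)$ with mean zero so as to reach this translate.

The value $\gamma^l_I$ depends only on the values of $Z^l$ and the coins at subsets of $I$. So, by (D2) and (D3), the rows of $\gamma^l$ are $\dom C$ given $Z^l$ and the coins of the earlier rows. This holds in \emph{every} order of the items. Since $C\sqrt n\le\sqrt{n_l}\log n_l$, Lemma \ref{core} in the $l$th order w.h.p.\ gives a database ${\cal D}_l$ of size $n_l$ with $y({\cal D}_l)=-Z^l+\gamma^l$.

What remains to be realized is $\rho-\sum_l\gamma^l$. This vector is $n_{R+1}$-integral, being a difference of integral vectors. Condition on $\rho$ and on all the $Z^l$. In the natural order, the rows of $\sum_l\gamma^l$ are $\dom C\sqrt R$ given the past. For the analysis, replace each row $\rho_j$ independently, with probability $n^{-\beta}$, by $-(n^\beta-1)\rho_j$. The new row has mean zero, lies on a fixed line, and has norm at most $1$. So it is $\dom C$, and w.h.p.\ no row is changed. Lemma \ref{core} thus gives a database ${\cal D}_{R+1}$ for the remainder.

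The union of ${\cal D}_0,\ldots,{\cal D}_{R+1}$ has size $n$ and centered supports $\hat s$. By (\ref{tri}) it realizes $s$. \qed

\subsection*{Complexity analysis of the algorithm}
Each call of Step 1 solves $O(tL^2)$ rational linear systems of order at most $Ct^d$. Step 2 iterates a contraction whose terms are tensor networks of bounded size. It is enough to compute the fixed point and the Gaussians to a polynomial number of bits, since each residual is computed from the vectors actually drawn. The running time is therefore polynomial. The output can be checked, so the algorithm can be repeated until it succeeds.

Both hypotheses of Theorem \ref{main} are tight up to logarithmic factors. A realizable vector has $|\hat s_I|\le n$, so the radius cannot exceed $Cn$. The roundings of $n\pi[\cdot]$ have norm at most $Ct^{k/2}$. For $k\ge3$ they lie in the ball long before $n$ reaches $m/t$, and Lemma \ref{count} applies to them. For $k=2$, a database of size $n<t$ has a singular matrix $\sum_Ty(T)y(T)^\top$, where $y(T)=(y_i(T))_i$. The diagonal of this matrix is at least $\sigma^2n$, so $\|\hat s\|_*\ge\sigma^2n$.

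\section{Random data and fractional solutions}\label{frac}
We first consider a customer who sees only the supports.

\begin{corollary}\label{average}
Let $n\ge t^{k-1}L^C$. Let ${\cal D}$ consist of $n$ independent samples from an unknown distribution $\mu$ with item frequencies $p_i\in[\sigma,1-\sigma]$ and $\|(\E_\mu y_I)_I\|_*\le L^{-C}$. This holds, for example, if the items are independent. Then w.h.p.\ a database with exactly the supports of ${\cal D}$ is found in polynomial time from those supports alone.
\end{corollary}
\pf The covariance matrix of $\mu$ has bounded norm. By Lemma \ref{sample}, $\|y({\cal D})\|_*\le n/L^{C}$ w.h.p., with a smaller but still large $C$.

The algorithm centers at the observed frequencies $p'_i=s_{\{i\}}/n$. Put $w=p-p'$, so that $n|w|\le\|y({\cal D})\|_*$. The new centered support of $I$ is $\sum_{S\subseteq I}w_S\,y_{I\setminus S}({\cal D})$, where $y_\emptyset({\cal D})=n$. The terms with $S\ne\emptyset$ have Euclidean norm at most $C\|y({\cal D})\|_*$. Apply Theorem \ref{main} with $p'$ and $\sigma/2$. \qed

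For arbitrary correlations we use two known algorithms.
\begin{description}
\item[Gram--Schmidt walk \cite{bdgl}.] Given vectors $a_u$ of norm at most $R$ and real numbers $x_u$, one can round each $x_u$ up or down at random, in polynomial time, so that the error $v=\sum_u(\tilde x_u-x_u)a_u$ is $CR$-subgaussian. That is, $\E e^{\langle f,v\rangle}\le e^{C^2R^2|f|^2/2}$ for all $f$.
\item[Spectral sparsification \cite{bss}.] Given $M=\sum_uw_uz_uz_u^\top$ of order $t+1$ with $w_u\ge0$, and given $0<\epsilon<1$, one can find in polynomial time weights $w'_u\ge0$, at most $Ct/\epsilon^2$ of them nonzero, with $(1-\epsilon)M\preceq\sum_uw'_uz_uz_u^\top\preceq M$.
\end{description}
We also recall the usual net bound. If the entries of an $a\times b$ matrix form an $R$-subgaussian vector, then its norm is at most $CR\sqrt{a+b+L}$ w.h.p.

\begin{lemma}\label{psd}
Let $k=2$ and $n\ge tL^C$. Let $P$ be a given positive semidefinite matrix indexed by $\{0,\ldots,t\}$, with diagonal entries at most $cn/L$. Put $e_{\{i\}}=P_{0i}$ and $e_{\{i,j\}}=P_{ij}$. Every support vector of size $n$ with $\|\hat s-e\|_*\le n/L^C$ is realizable in randomized polynomial time.
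\end{lemma}
\pf Let $N$ be the power of two in $(n/8,n/4]$. Put $a_i=P_{0i}/(2N)$ and $S=(P_{ij})_{i,j\ge1}-2Naa^\top$. Since $P_{00}\le2N$, the matrix $S$ is positive semidefinite. Take $t$ rows of a Hadamard matrix of order $N$, multiply each by a random sign, and let $h_1,\ldots,h_N$ be the columns. The $2N$ vectors
$$a\pm(2N)^{-1/2}S^{1/2}h_u$$
have first and second moments exactly $e$. We have $|a_i|\le Cc/L$. By Hoeffding's inequality, the other summand has entries at most $C\sqrt{S_{ii}L/N}\le\sigma/2$ w.h.p. So these vectors are fractional transactions.

Round them one item at a time. For item $j$, use the Gram--Schmidt walk. The vector $a_u$ consists of a $1$ and the current values of the other items in the $u$th transaction, so it has norm at most $\sqrt t$. The change in the centered supports of the itemsets containing $j$ is $C\sqrt t$-subgaussian, given the past. These changes, for all $j$ together, form a $C\sqrt t$-subgaussian vector. So the total error is at most $Ct\sqrt L$ in the norm $\|\cdot\|_*$ w.h.p. At least $n/2$ transactions remain, and Theorem \ref{main} supplies them. \qed

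\begin{theorem}\label{transfer}
Let $\mu$ be any distribution on transactions, let $0<\delta\le1$, and let $s$ be a support vector of size $n$ with
$$\bigl|s_I-n\bigl((1-\delta)\mu[I]+\delta\pi[I]\bigr)\bigr|\le1\qquad\mbox{for all }|I|\le k.$$
Then $s$ is realizable under each of the following conditions:
\begin{enumerate}
\item[(a)] $\delta n\ge t^{k-1/2}L^C$;
\item[(b)] $\delta^2n\ge\lambda t^{k-1}L^C$, where $\lambda=1+\|(\E_\mu y_iy_j)_{i,j}\|$;
\item[(c)] $k=2$ and $\delta^3n\ge tL^C$.
\end{enumerate}
Given $\mu$ as a weighted list of transactions, the database is found in randomized polynomial time.
\end{theorem}
\pf All centered moments of $\pi$ vanish. So $\hat s$ is within $Ct^{k/2}$ of $(1-\delta)n\,\E_\mu y$. In each case we choose a part ${\cal D}'$ of the database, subtract its supports from $s$, and realize the rest.

(a) Round the weights $(1-\delta)n\mu(T)$ by the Gram--Schmidt walk, with the vectors $(y_I(T))_{|I|\le k}$, including $I=\emptyset$. These have norm at most $Ct^{k/2}$. W.h.p.\ the size of ${\cal D}'$ is $(1-\delta)n\pm Ct^{k/2}\sqrt L$. Every matrix in the definition of $\|\cdot\|_*$ has at most $t^d$ rows and columns. By the net bound, the error is at most $Ct^{k/2}t^{d/2}\sqrt L=Ct^{k-1/2}\sqrt L$. At least $\delta n/2$ transactions remain, and Theorem \ref{main} applies.

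(b) Let ${\cal D}'$ consist of $\lfloor(1-\delta)n\rfloor$ samples from $\mu$. By Lemma \ref{sample}, the error is at most $C\sqrt{\lambda nt^dL}$ w.h.p. Theorem \ref{main} applies again.

(c) Put $z(T)=(1,y_1(T),\ldots,y_t(T))$ and $M=(1-\delta)n\,\E_\mu zz^\top$. Sparsify $M$ with $\epsilon=c\delta/L$, and round the new weights down to integers to get ${\cal D}'$. The matrix
$$P=M-\sum_{T\in{\cal D}'}z(T)z(T)^\top$$
is positive semidefinite. Its diagonal entries are at most $\epsilon n+Ct/\epsilon^2\le2c\delta n/L$. Since $P_{00}\ge0$, at least $\delta n$ transactions remain. Lemma \ref{psd} applies to them. \qed

The vectors $(1-\delta)\mu[\cdot]+\delta\pi[\cdot]$ fill the polytope of all fractional solutions, shrunk by the factor $1-\delta$ toward $\pi[\cdot]$. So, at the sizes in (a) and (c), an integer point of the polytope can fail to be realizable only if it lies near the boundary. By Lemma \ref{count}, for constant $\delta$ the size in (c) is optimal up to logarithmic factors, and so is the size in (b) for bounded $\lambda$.

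For pairs, Lemma \ref{psd} also gives a test that needs no fractional solution. It puts no restriction on the large eigenvalues.

\begin{corollary}
Let $k=2$ and $n\ge tL^C$, and suppose that $p_i=s_{\{i\}}/n\in[\sigma,1-\sigma]$. Form the matrix with zero diagonal and entries $s_{\{i,j\}}-np_ip_j$. If its least eigenvalue is at least $-cn/L$, then $s$ is realizable in randomized polynomial time.
\end{corollary}
\pf Add $(cn/L)\mathrm{Id}$ to the matrix, border it with zeros, and apply Lemma \ref{psd}. \qed

\section{Privacy issues}\label{priv}
In \cite{ww}, a fact counts as disclosed by a set of supports if it holds in every database with those supports. Corollary \ref{average} shows that, for natural random data above the threshold, it is not hard to find such a database. For single transactions, however, no hardness assumption is needed.

\begin{theorem}
Let ${\cal D}$ be a database of size $n$ with $t^{k-1}L^C\le n\le2^{ct}$ and $\|y({\cal D})\|_*\le n/L^C$. From $p$ and the supports of ${\cal D}$, one can find in randomized polynomial time
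\begin{enumerate}
\item[(a)] a database with the same supports that w.h.p.\ shares no transaction with ${\cal D}$;
\item[(b)] for any given $T\subseteq[t]$, a database with the same supports that contains $T$.
\end{enumerate}
\end{theorem}
\pf (a) In the algorithm of Theorem \ref{main}, each item enters each transaction with conditional probability in $[\sigma/2,1-\sigma/2]$. For bundles this follows from the law of the states. For the other transactions it follows from the bounds on the biases and on the $x^u$. So some output transaction occurs in ${\cal D}$ with probability at most $n^2(1-\sigma/2)^t$.

(b) Subtract the supports of $T$. This changes the norm by at most $Ct^{k/2}$, so Theorem \ref{main} applies with size $n-1$. \qed

Thus the supports of such a database determine neither the presence nor the absence of any transaction. This is not a statistical guarantee. Published supports can still give strong evidence that a known record was used \cite{trace}. An owner who adds integer noise to the supports for that reason can release the noisy values as an actual database, as long as they meet the hypotheses of Theorem \ref{main} or Theorem \ref{transfer}.

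\section{Related Work}\label{rel}
The hardness of exact inverse mining is due to Chv\'atal \cite{chvatal}, Mielik\"ainen \cite{taneli} and Calders \cite{calders}. Membership in {\bf NP}, which is listed as open in \cite{ww}, follows from the integer Carath\'eodory bound of Eisenbrand and Shmonin \cite{es}. Guzzo et al.\ \cite{guzzo} solve the linear relaxation by column generation. Hanhij\"arvi et al.\ \cite{hanh} found exact randomization under itemset constraints to be hard, and use soft constraints instead. Ullman and Vadhan \cite{uv} show, under cryptographic assumptions, that private synthetic data are hard to generate even for pairs and constant error. Theorem \ref{transfer} is consistent with these results, since it takes the fractional solution as input.

The closest existence theorem is that of Kuperberg, Lovett and Peled \cite{klp}. They prove a local limit theorem for the supports of a random database. It realizes the uniform average, and small displacements of it, once the size exceeds the sixth power of the dimension. Their framework covers many other structures, yields distinct transactions, and counts the solutions, but it gives no efficient algorithm. De Launey and Levin \cite{dll} used a similar Fourier method for partial Hadamard matrices. Particular support vectors, such as those of linear codes, can be realized far below $t^{k-1}$. Lemma \ref{count} shows that they are exceptional.

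Several of our tools are adapted from other settings. Reserving a structure that removes the final error is the absorption method \cite{rrs}. Bundles are a randomized form of the trades of design theory \cite{gj}. The chain of ever sparser groups resembles the cascade codes of Luby et al.\ \cite{luby}. The dyadic bound in Lemma \ref{cond} is the Rademacher--Menshov argument. The first half of Lemma \ref{psd} is a finite version of the Gaussian rounding of Charikar and Wirth \cite{cw}. Newman and Rabinovich \cite{nr} used spectral sparsification to \emph{approximate} $\ell_1$ metrics in linear dimension,  and Theorem \ref{transfer}(c) is an exact counterpart for interior points.

\section{Conclusions}\label{concl}
In this paper, we showed that exact inverse frequent itemset mining is efficiently solvable for all supports that are spectrally close to independence, down to the counting threshold $t^{k-1}$ up to logarithmic factors. Away from the boundary of the feasible region, exact solutions can be computed from fractional ones. For intersection patterns we determined the size at which this happens, again up to logarithmic factors.

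Some questions remain. For $k\ge3$ and arbitrary correlations, our results leave a gap between $t^{k-1}$ and $t^{k-1/2}$. Our constants depend on $k$ and on the frequency bound $\sigma$, and we have not treated very rare items. Finally, the powers of $\log n$ are large, and they would have to be reduced before the algorithm could serve as a practical generator.

\begin{thebibliography}{99}
\bibitem{bdgl} N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. {\it Theory of Computing} 15, 2019.
\bibitem{bss} J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.} 41, 2012.
\bibitem{calders} T. Calders. Computational complexity of itemset frequency satisfiability. In {\it PODS}, 2004.
\bibitem{cw} M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In {\it FOCS}, 2004.
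\bibitem{chvatal} V. Chv\'atal. Recognizing intersection patterns. {\it Ann. Discrete Math.} 8, 1980.
\bibitem{dll} W. de Launey and D. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. {\it Cryptography and Communications} 2, 2010.
\bibitem{trace} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In {\it FOCS}, 2015.
\bibitem{es} F. Eisenbrand and G. Shmonin. Carath\'eodory bounds for integer cones. {\it Oper. Res. Lett.} 34, 2006.
\bibitem{gj} J. Graver and W. Jurkat. The module structure of integral designs. {\it J. Combin. Theory A} 15, 1973.
\bibitem{guzzo} A. Guzzo, L. Moccia, D. Sacc\`a, and E. Serra. Solving inverse frequent itemset mining with infrequency constraints via large-scale linear programs. {\it ACM TKDD} 7, 2013.
\bibitem{hanh} S. Hanhij\"arvi, M. Ojala, N. Vuokko, K. Puolam\"aki, N. Tatti, and H. Mannila. Tell me something I don't know: randomization strategies for iterative data mining. In {\it KDD}, 2009.
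\bibitem{janson} S. Janson. {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{klp} G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. {\it Geom. Funct. Anal.} 27, 2017.
\bibitem{luby} M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman. Efficient erasure correcting codes. {\it IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{taneli} T. Mielik\"ainen. On inverse frequent set mining. In {\it Workshop on Privacy Preserving Data Mining}, 2003.
\bibitem{nr} I. Newman and Y. Rabinovich. On multiplicative $\lambda$-approximations and some geometric applications. {\it SIAM J. Comput.} 42, 2013.
\bibitem{rrs} V. R\"odl, A. Ruci\'nski, and E. Szemer\'edi. A Dirac-type theorem for 3-uniform hypergraphs. {\it Combin. Probab. Comput.} 15, 2006.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 2012.
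\bibitem{uv} J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In {\it TCC}, 2011.
\bibitem{ww} Y. Wang and X. Wu. Approximate inverse frequent itemset mining: privacy, complexity, and approximation. arXiv:1207.5466, 2012.
\end{thebibliography}
\end{document}
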